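# Denominators of the Extreme Points of the K-Median Relaxation

Claude

*Autonomous unpublished manuscript*

## I. Introduction

Few models of discrete location have been studied as closely as the $k$-median problem and the simple plant location problem. Exact and approximate methods for both rely on a linear relaxation, so it is natural to ask how far from integral the extreme points of that relaxation can be.

Let $I=\{1,\dots,n\}$, let $1\le k\le n$, and let $c_{ij}$ be the cost of serving point $i$ from point $j$.

Combinatorial Formulation:

$$\min_{S\subseteq I,\ |S|=k}\ \sum_{i\in I}\min_{j\in S}c_{ij}.$$

With $y_j$ indicating that $j$ is a median and $x_{ij}$ that $j$ serves $i$, this becomes an integer program.

Integer Program Formulation:

Minimize $\sum_{i,j}c_{ij}x_{ij}$ over the integer solutions of

$$\sum_{j}x_{ij}=1\quad(i\in I),\qquad \sum_j y_j=k,\qquad 0\le x_{ij}\le y_j\le 1\quad(i,j\in I).\tag{1}$$

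Let $P_{n,k}$ be the polytope of real solutions of (1). For a point of it, put

$$J=\{j:0<y_j<1\},\qquad s=\sum_{j\in J}y_j,\qquad t=\sum_{j\in J}(1-y_j).$$

Then $s\le k$ and $t\le n-k$ are integers, and $|J|=s+t$. The *denominator* of an extreme point is the least positive integer $q$ that makes $q(x,y)$ integral.

For facets of the integer hull, see Avella and Sassano [3] and Zhao and Posner [15]. Baïou and Barahona [4] characterize the directed graphs on which the relaxation is integral. Ahn [1, Theorems 3 and 5] proved that an extreme point with $q\ge2$ has $s\ge 2$ and $|J|\ge4$. We replace these thresholds by an asymptotically exact relation between $q$, $s$ and $t$.

Logarithms are natural. Let $H(z)=-z\log z-(1-z)\log(1-z)$. Let $\hat H$ be the piecewise linear interpolant of $H$ at the points $1,\frac12,\frac14,\frac16,\frac18,\dots$, with $\hat H(0)=0$. Define

$$\Psi(a,b)=\frac{a+b}{2}\,\hat H\Big(\frac a{a+b}\Big),\qquad \Phi(s,t)=\log s+\frac t2\log\frac t4+\Psi(s,t),$$

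with $\Psi(0,0)=0$. The main result has two halves.

* Every fractional extreme point has $s,t\ge2$ and $\log q\le\Phi(s,t)+O(\sqrt t)$ (Proposition 2 and Theorem 4).
* Fix $\varepsilon>0$. If $k\ge2$ and $n-k$ is large enough in terms of $\varepsilon$, then every positive integer $q$ with $\log q\le\Phi(k,n-k)-\varepsilon(n-k)$ is the denominator of an extreme point of $P_{n,k}$ (Theorem 9).

The exponential rate therefore has a corner at each of $k/n=\frac12,\frac14,\frac16,\dots$.

We also obtain a finer statement about $|J|$ alone. Let $M(N)$ be the largest determinant of a 0/1 matrix of order $N$, and let $m(q)=\min\{N:M(N)\ge q\}$. For each $q\ge2$, the least value of $|J|$ among extreme points of denominator $q$, over all $n$ and $k$, lies between

$$m(q)+1\qquad\text{and}\qquad m(q)+O(\log^2m(q))$$

(Proposition 2 and Theorem 8). Here $m(q)\sim2\log q/\log\log q$. Since $m(2)=3$, Ahn's bound is the case $q=2$. As in [1], the results concern the polytope and do not involve the costs.

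The closest quantitative work concerns unconstrained 0/1 systems. Extending a construction of Håstad [8], Alon and Vu [2] found 0/1 matrices of order $N$ whose inverses have an entry of size at least $N^{N/2}2^{-2N-o(N)}$. They also showed that the largest degree of an indecomposable regular multi-hypergraph on $N$ vertices is $N^{(1/2+o(1))N}$. Shah [13] realized every integer up to $c2^N/N$ as a 0/1 determinant. The preprint [16, Lemma 6.8] uses Hadamard blocks to obtain systems with a prescribed coordinate, and with them intervals of determinants. The preprint [17] considers the denominators of positive solutions of 0/1 systems $Ax=\mathbf 1$.

We claim nothing new about unconstrained 0/1 matrices. Our subject is the effect of the equation $\sum y_j=k$, which produces the function $\Phi$ and, to our knowledge, has not been determined before.

## II. Polyhedral Analysis

We write $X(S)=\sum_{j\in S}X_j$. Implied constants are absolute unless stated otherwise. A *unit set* is a set $S\subseteq J$ with $y(S)=1$. Call $y_J$ *rigid* if $X=0$ is the only $X\in\mathbb R^J$ with $X(J)=0$ and $X(S)=0$ for every unit set $S$. A rigid vector has a *basis matrix*: a nonsingular matrix $A$ whose rows are the incidence vectors of $J$ and of $|J|-1$ unit sets.

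**Lemma 1:**
Let $y\in[0,1]^n$ have $y(I)=k$ and $J\neq\emptyset$. There is an extreme point $(x,y)$ of $P_{n,k}$ if and only if $y_J$ is rigid. Every such extreme point has the same denominator as $y$, and one of them has $x_{ii}=y_i$ for all $i$.

**Proof:**
Let $(x,y)$ be extreme. Each row of $x$ has at most one *partial* entry, meaning one with $0<x_{ij}<y_j$, because two could be moved in opposite directions [1, Lemma 1]. Hence each $x_{ij}$ is an integer combination of $1$ and the coordinates of $y$. This proves the statement on denominators.

Let $X$ have sum zero on $J$ and on all unit sets, and extend it by zeros to $I$. Put $S_i=\{j:x_{ij}=y_j>0\}$. Define $\xi_{ij}=X_j$ for $j\in S_i$, $\xi_{ij}=-X(S_i)$ at a partial entry, and $\xi_{ij}=0$ elsewhere. If row $i$ has no partial entry, then $S_i$ is a unit set or a single point with $y_j=1$, so $X(S_i)=0$. Thus $(x,y)\pm\varepsilon(\xi,X)$ is feasible for small $\varepsilon$, and $X=0$.

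Conversely, let $A$ be a basis matrix. A nonzero term in the expansion of $\det A$ gives each of its unit sets $S$ a different point $i\in S$. In row $i$, put $x_{ij}=y_j$ on $S$ and $0$ elsewhere. Fill every other row greedily, beginning with $x_{ii}=y_i$, so that it has at most one partial entry.

If $(x,y)\pm(\xi,X)$ are both feasible, then $X$ vanishes off $J$ and $AX_J=0$. Thus $X=0$. Each row of $\xi$ now has sum zero and at most one nonzero entry, so $\xi=0$. ∎

Lemma 1 is the counterpart of the characterization given by Cornuéjols, Fisher and Nemhauser [6] for simple plant location. Rigidity involves only $y_J$. Appending ones and zeros therefore turns a rigid vector with parameters $s,t$ into an extreme point of every $P_{n,k}$ with $k\ge s$ and $n-k\ge t$.

**Proposition 2:**
A fractional extreme point of denominator $q$ has $s\ge2$, $t\ge2$ and $|J|\ge m(q)+1$.

**Proof:**
If $y$ were integral, a row of $x$ with one partial entry would have two. So $J\ne\emptyset$ and $s,t\ge1$.

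If $s=1$, the only unit set is $J$. If $t=1$, no proper subset of $J$ is a unit set, because a unit set has $\sum_{j\in S}(1-y_j)=|S|-1\ge1$. Both cases contradict rigidity, since $|J|\ge2$.

For a basis matrix $A$, the vector $Ay_J$ is integral, so $q$ divides $\det A$. Replace each unit-set row that begins with $1$ by its difference from the all-ones row, and expand along the first column. This gives $|\det A|\le M(|J|-1)$. ∎

For every $q\ge2$, the vector with one entry $1-1/q$ and $q+1$ further entries $1/q$ is rigid and has $s=2$. Indeed, the unit pairs containing the first entry give $X_j=-X_1$ for $j>1$, and then $X(J)=-qX_1$. For $q=2$ and $q=3$ this example attains the bound on $|J|$, since $M(3)=2$ and $M(4)=3$.

To treat $s$ and $t$ separately, we need some properties of $\Psi$. For integers $g\ge1$, put

$$\omega_g=\Big\lfloor\frac{(g+1)^2}4\Big\rfloor,\qquad \beta_g=(g+1)\Big(\frac{4\omega_g}{g(g+1)}\Big)^g .$$

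**Lemma 3:**
On nonnegative arguments, the following hold.

(a) $\Psi$ is concave, positively homogeneous, superadditive and nondecreasing. It equals $b\log2$ for $a\ge b$, and it is linear on each cone $ga\le b\le(g+2)a$ with $g$ odd.

(b) $\Psi(a+a',b+b')\le\Psi(a,b)+\Psi(a',b)+b'\log2$. Also $\Psi(a,b)\le b\log 2$, and $\Psi(a,b)\le\frac a2\log\frac{e(a+b)}a$ for $a>0$.

(c) $\frac12\log\beta_g\le\Psi(1,g)$, with equality for odd $g$.

**Proof:**
The function $\hat H$ is concave and nonnegative, so $\Psi$ is concave, homogeneous and nonnegative. These properties imply superadditivity and monotonicity. The rest of (a) follows from the choice of interpolation points.

In its first argument, $\Psi$ is concave and vanishes at $0$, so it is subadditive in that argument. In its second argument it is concave, vanishes at $0$, and has initial slope at most $\log2$. Together with $\hat H\le H$ and $b\log(1+a/b)\le a$, this proves (b).

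For odd $g$ we have $\beta_g=(g+1)^{g+1}/g^g$, and equality in (c) is immediate. For even $g$ we have $\beta_g=(g+2)^g/(g+1)^{g-1}$. By linearity we need $\beta_g^2\le\beta_{g-1}\beta_{g+1}$, that is,

$$(g+2)^{g-2}(g-1)^{g-1}\le g^g(g+1)^{g-3}.$$

For $g=2$ this reads $1\le4/3$. For $g\ge4$, multiply $(g+2)(g-1)^2\le g^3$ by the $(g-3)$th power of $(g+2)(g-1)\le g(g+1)$. ∎

We now prove the first half of the main result.

**Theorem 4:**
Every fractional extreme point of $P_{n,k}$ satisfies $\log q\le\Phi(s,t)+O(\sqrt t)$.

**Proof:**
Expand a basis matrix along its all-ones row. This gives $q\le(s+t)|\det A'|$ for some nonsingular square submatrix $A'$ of the unit-set rows.

Call column $j$ of $A'$ *large* if $y_j>1/2$, and *small* otherwise. Suppose there are $h$ large and $N$ small columns, and put

$$\mu=\sum_{j\text{ small}}y_j,\qquad\zeta=\sum_{j\text{ large}}(1-y_j).$$

Then

$$h\le s+\zeta,\qquad N\le t+\mu-\zeta,\qquad N\le2t,\qquad\zeta\le t.\tag{2}$$

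Only these inequalities will be used. If $t<4$ we may therefore replace $t$ by $4$, which changes $\Phi$ by $O(1)$.

Each row has a $1$ in at most one large column. Group the rows according to that column. The rows with no such column, together with the zero vector, form one more group. Let the $h+1$ groups have sizes $g_0+1,\dots,g_h+1$. All are nonempty, and $\sum g_l=N$.

Subtract one member of each group from the others, choosing the zero vector in the last group, and expand along the large columns. Then $|\det A'|=|\det D|$, where $D$ is the $N\times N$ matrix of these differences on the small columns.

Put $K=6\sqrt t$ and multiply each small column $j$ by $\sqrt{1+Ky_j}$. By concavity, $\frac12\log(1+Ky)\ge y\log(1+K/2)$ for $0\le y\le\frac12$. The scaling therefore multiplies $|\det D|$ by at least $(1+K/2)^\mu$.

Consider a group of size $g+1\ge2$. Let $z_0,\dots,z_g\in\mathbb R^N$ be its members after scaling, and let $\bar z$ be their mean. Let $\nu_j$ count the members with a nonzero entry in column $j$. Each row has $y$-weight at most $1$, so $\sum_jy_j\nu_j\le g+1$. Since $\omega_g\ge(g+1)^2/5$,

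$$\tau:=\sum_i\|z_i-\bar z\|^2=\sum_j(1+Ky_j)\frac{\nu_j(g+1-\nu_j)}{g+1}\le\frac{N\omega_g}{g+1}+K(g+1)\le\frac{(N+5K)\omega_g}{g+1}.$$

Let $Z$ have rows $z_i$, and let the rows of $U$ be an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^{g+1}$. The vectors $\mathbf e_i-\mathbf e_0$ form a basis of the same space with Gram determinant $g+1$. Also, $UZZ^TU^T$ has trace $\tau$. By the arithmetic–geometric mean inequality, the Gram determinant of the vectors $z_i-z_0$ is

$$(g+1)\det(UZZ^TU^T)\le(g+1)(\tau/g)^g\le\beta_g\Big(\frac{N+5K}4\Big)^g.$$

The Gram determinant of all the differences is at most the product of those of the groups. Lemma 3(c) and superadditivity now give

$$\log|\det A'|\le\frac N2\log\frac{N+5K}4+\Psi(h+1,N)-\mu\log(1+K/2).$$

By (2), the inequality $\log(1+z)\le z$, and Lemma 3(b),

$$\frac N2\log\frac{N+5K}4\le\frac{t+\mu-\zeta}2\log\frac t4+\mu+5K,$$

$$\Psi(h+1,N)\le\Psi(s,t)+\Psi(\zeta,t)+\Psi(1,t)+\mu\log2.$$

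The total coefficient of $\mu$ is $\log(e\sqrt t)-\log(1+3\sqrt t)<0$. The terms in $\zeta$ vanish if $\zeta=0$, and otherwise contribute

$$\Psi(\zeta,t)-\frac\zeta2\log\frac t4\le\frac\zeta2\log\frac{8e}\zeta\le4.$$

Finally, $\Psi(1,t)=O(\log t)$ and $s+t\le st$. ∎

The converse starts from matrices shaped like $D$. Let $\Delta(h,N)$ be the largest absolute determinant of an $N\times N$ matrix with rows $a_i-b_i$, where $a_i,b_i\in\{0,1\}^N$ and the $b_i$ take at most $h$ different values. Changing signs of columns shows that $\Delta(1,N)=M(N)$. Bordering and Laplace expansion give

$$\Delta(h,N)\le\Delta(h,N+1)\le(N+1)\Delta(h,N).\tag{3}$$

We use three known results.

* There is a Hadamard matrix of order $2(p+1)$ for every odd prime $p$ (Paley [12]).
* For large $z$, the interval $[z-z^{0.525},z]$ contains a prime (Baker, Harman and Pintz [5]).
* Given positive integers $w_1,\dots,w_\ell$, for every sufficiently large integer $a$ there is a square matrix $O$ of order $2^a\sum w_i$, with entries among the signed commuting variables $\pm z_1,\dots,\pm z_\ell$, such that $OO^T=2^a(\sum w_iz_i^2)\,\mathrm{Id}$ (Ghaderpour and Kharaghani [7]).

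Hadamard's bound $M(N)\le2^{-N}(N+1)^{(N+1)/2}$ is attained when $N+1$ is the order of a Hadamard matrix. The first two results and (3) therefore imply

$$\log M(N)=\frac N2\log\frac N4+o(N).\tag{4}$$

The next proof substitutes symmetric circulants into an orthogonal design, a device due to Williamson [14].

**Lemma 5:**
As $N\to\infty$, uniformly in $h\ge1$,

$$\log\Delta(h,N)\ge\frac N2\log\frac N4+\Psi(h,N)-o(N).$$

**Proof:**
Write $\Gamma(h,N)=\log\Delta(h,N)-\frac N2\log\frac N4$.

*Step 1: circulants.* Fix an odd $g$. Let $A_1,\dots,A_\ell$ be all the symmetric $\pm1$ circulants of order $g$ with row sum $1$. Their first rows $(\alpha_i)_{i\in\mathbb Z_g}$ are the sign vectors with $\alpha_i=\alpha_{-i}$ and $\alpha_0+2\sum_{i=1}^{(g-1)/2}\alpha_i=1$. This family is nonempty, and it is invariant under all permutations of the pairs $\{i,-i\}$, $i\neq0$.

For $j\ne0$, the entry $\sum_i\alpha_i\alpha_{j-i}$ of the square of such a circulant equals $1+2\alpha_0\alpha_j$ plus $g-3$ products of signs from two different pairs. Hence all off-diagonal entries of $\sum A_i^2$ are equal. Its diagonal entries are $\ell g$ and its row sums are $\ell$, so

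$$\sum_iA_i^2=\ell\big((g+1)\mathrm{Id}-\mathbf 1\mathbf 1^T\big).$$

*Step 2: exact blocks.* Take a design $O$ with $w_1=\dots=w_\ell=w$, of order $m=2^a\ell w$, and substitute $A_i$ for $z_i$. The $A_i$ are symmetric and commute. We obtain a $\pm1$ matrix $B$ with

$$BB^T=m\,\mathrm{Id}_m\otimes\big((g+1)\mathrm{Id}_g-\mathbf 1\mathbf 1^T\big),\qquad|\det B|=m^{gm/2}(g+1)^{(g-1)m/2}.$$

Let $r_1,\dots,r_g$ be the rows of one block row. Then $r_0=-\sum_{i\ge1} r_i$ is again a $\pm1$ vector, because every block has column sums $\pm1$. Replace $r_i$ by

$$\tfrac12(r_i-r_0)=\tfrac12(\mathbf 1+r_i)-\tfrac12(\mathbf 1+r_0).$$

This multiplies the determinant by $(g+1)2^{-g}$ for each of the $m$ block rows. The new matrix is admissible for $\Delta(m,gm)$ and has absolute determinant $(gm/4)^{gm/2}\beta_g^{m/2}$. Thus $\Gamma(m,gm)\ge\Psi(m,gm)$.

Fix an odd $G\ge3$. For the odd $g\le G$, choose the numbers $w$ so that $g\ell w$ does not depend on $g$, and use one large $a$ for all of them. This gives an integer $R=R(G)$ such that

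$$\Gamma(R/g,R)\ge\Psi(R/g,R)\qquad(g\le G,\ g\text{ odd}).\tag{5}$$

*Step 3: mixing.* Let $F$ be a Hadamard matrix of order $L$, and let $D_l$ attain $\Delta(h_l,R)$ for $l=1,\dots,L$. The matrix $\mathrm{diag}(D_1,\dots,D_L)(F\otimes\mathrm{Id}_R)$ is admissible for $\Delta(\sum h_l,LR)$, since $-(a_i-b_i)=(\mathbf 1-a_i)-(\mathbf 1-b_i)$. Taking determinants gives

$$\Gamma\Big(\sum h_l,LR\Big)\ge\sum\Gamma(h_l,R).\tag{6}$$

Keeping $G$ fixed, choose $L$ so that $N'=LR\le N$ and $N-N'=o(N/\log N)$. There are three cases.

Case 1: $h\ge N'$. Take every $h_l=R$. Then (5) and (6) give $\Gamma(h,N')\ge N'\log2=\Psi(h,N')$.

Case 2: $N'/G\le h<N'$. Choose an odd $g\le G-2$ with $N'/(g+2)\le h\le N'/g$. Choose $h_l\in\{R/(g+2),R/g\}$ with $h-R\le\sum h_l\le h$. By (5), (6) and the linearity in Lemma 3(a),

$$\Gamma(h,N')\ge\Psi\Big(\sum h_l,N'\Big)\ge\Psi(h,N')-\Psi(R,N')=\Psi(h,N')-o(N).$$

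In Cases 1 and 2, passing from $N'$ to $N$ costs $o(N)$, by (3) and Lemma 3(b).

Case 3: $h<N'/G$. Here $\Gamma(h,N)\ge-o(N)$ by (4), while $\Psi(h,N)\le N\Psi(1/G,1)$.

Since $\Psi(1/G,1)\to0$ as $G\to\infty$, the lemma follows. ∎

A large determinant need not give a large denominator, because the minors in Cramer's rule may share a large factor. The next lemma removes that factor at small cost. Its bound for a single prime is Odlyzko's argument [11]. The idea of exposing vectors while tracking a short list of primes is used for random matrices by Nguyen and Wood [10].

**Lemma 6:**
Let $N$ be sufficiently large and $h\ge1$. Put $\Delta=\Delta(h,N)$, and let $b_1,\dots,b_N$ come from a matrix attaining it. Put $Q_i=\{0,1\}^N-b_i$ and $\rho=\lceil40\log N\rceil$. There are linearly independent $r_1,\dots,r_{N-1}\in\mathbb Z^N$, and $v\in\mathbb Z^N$ orthogonal to them, such that

(a) $r_i\in Q_i$ for $i\le N-\rho$, and $\|r_i\|_\infty\le N^4$ for all $i$;

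(b) the entries of $v$ have greatest common divisor $1$, and $\big|\log(\|v\|_\infty/\Delta)\big|=O(\log^2N)$.

**Proof:**
We choose the rows in order, keeping them independent modulo every prime. Suppose $r_1,\dots,r_{i-1}$ are chosen, and put $d=N-i+1\ge2$.

Let $r$ be a random integer vector with independent entries. Suppose each entry takes at most $B$ values, all of absolute value at most $N^4$. Suppose also that each entry lies in any given class modulo $p$ with probability at most $\theta_p$. Say that $r$ *fails* if it depends on the earlier rows modulo some prime. We claim that

$$\Pr(r\text{ fails})\le\max_{\mathcal P}\sum_{p\in\mathcal P}\theta_p^{\,d},\tag{7}$$

where $\mathcal P$ ranges over sets of at most $2BN^3$ primes.

For one prime $p$, condition on the entries of $r$ in $i-1$ columns where the earlier rows are independent modulo $p$. Dependence then prescribes the other $d$ residues, so it has conditional probability at most $\theta_p^d$.

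Every nonzero minor that can arise has absolute value at most $N^{5N}$, and hence at most $N^2$ prime divisors. Fix a nonzero maximal minor $\delta$ of the earlier rows, on a column set $F$ (take $\delta=1$ if $i=1$). Apply the one-prime bound to each prime dividing $\delta$.

For all other primes, condition on $r_F$. Each of the $d$ minors of order $i$ on the columns $F\cup\{j\}$ now has at most $B$ possible values. List the primes not dividing $\delta$ that divide one of the nonzero possible values, and add one further prime not dividing $\delta$.

Suppose $r$ is dependent modulo some $p\nmid\delta$. If one of these $d$ minors is nonzero, then $p$ is on the list. If all vanish, then $r$ is dependent over $\mathbb Q$, and so modulo the added prime. At most $N^2+BN^3+1$ primes have been used, which proves (7).

Let $\Delta_i$ be the largest absolute determinant obtained by completing $r_1,\dots,r_i$ with rows from $Q_{i+1},\dots,Q_N$. Thus $\Delta_0=\Delta$. Take a completion attaining $\Delta_{i-1}$, with $i$th row $r^*$. Let $\varphi(r)$ be its determinant with $r$ in place of $r^*$, signed so that $\varphi(r^*)=\Delta_{i-1}$. Then $|\varphi|\le\Delta_{i-1}$ on $Q_i$, and any choice of $r_i$ gives $\Delta_i\ge|\varphi(r_i)|$.

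Case 1: $i\le N-\rho$. Put $\eta=5\log N/d\le1/8$. Obtain $r\in Q_i$ by switching each entry of $r^*$ to its other value with probability $\eta$. By (7), failure has probability at most $4N^3(1-\eta)^d\le4N^{-2}$.

The mean of $r$ is $(1-\eta)r^*+\eta\bar r$, where $\bar r$ is the vertex of $Q_i$ opposite to $r^*$. So the nonnegative variable $\Delta_{i-1}-\varphi(r)$ has mean at most $2\eta\Delta_{i-1}$. By Markov's inequality it exceeds $4\eta\Delta_{i-1}$ with probability at most $1/2$. Hence there is a choice of $r_i$ that does not fail and satisfies

$$\Delta_{i-1}\ge\Delta_i\ge(1-4\eta)\Delta_{i-1}\ge e^{-40\log N/d}\Delta_{i-1}.$$

Case 2: $i>N-\rho$. Take $r$ uniform in $\{1,\dots,B\}^N$ with $B=N^4$. Then $\theta_p\le1/p+1/B$. By (7), failure has probability at most

$$2\sum_pp^{-2}+4/N<0.91+4/N.$$

Some coefficient of $\varphi$ has absolute value at least $\Delta_{i-1}/N$. Thus $|\varphi(r)|<\Delta_{i-1}$ has probability at most $(2N+1)/B$. We can therefore choose $r_i$ that does not fail and has $\Delta_i\ge\Delta_{i-1}$. For each $j$, the set $Q_i$ contains $\mathbf e_j$ or $-\mathbf e_j$, so linearity also gives $\Delta_i\le N^5\Delta_{i-1}$.

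The two cases together give $|\log(\Delta_{N-1}/\Delta)|=O(\log^2N)$. Let $v$ be the vector of signed maximal minors of $r_1,\dots,r_{N-1}$. No prime divides all its entries. Moreover, $\Delta_{N-1}=\max_{r\in Q_N}|r\cdot v|$ lies between $\|v\|_\infty$ and $N\|v\|_\infty$. ∎

Next we turn $v$ into positive weights that are determined, up to scale, by subsets with few different totals. The rounding step is the lattice covering argument for the Frobenius problem; compare Kannan [9]. Short integer rows and binary encoding are also used in [16].

**Lemma 7:**
There is an absolute constant $C\ge1$ with the following property. Let $N$ be sufficiently large, $h\ge1$, $\Delta=\Delta(h,N)$ and $W_0=\Delta e^{C\log^2N}$. There is a set $\Lambda$ of at most $h$ positive integers, with sum less than $W_0$, such that every integer $W\ge W_0$ admits a finite set $E$ with integer weights $1\le Y_j\le W$ satisfying the following, where $w=\log(W/\Delta)$.

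(a) $|E|\le N+Cw$ and $Y(E)\le CwW$.

(b) Both $W$ and $W-1$ are weights of elements, and every member of $\Lambda$ is the weight of a subset.

(c) If $X\in\mathbb R^E$ has $X(S)=X(T)$ whenever $Y(S)=Y(T)\in\Lambda\cup\{W\}$, then $X$ is a multiple of $Y$.

If $h=1$, one may take $\Lambda=\emptyset$.

**Proof:**
Take $r_i$ and $v$ from Lemma 6, and put $V=\|v\|_\infty$. After renumbering the columns and changing the sign of $v$, assume $v_1=-V$. Take $C$ large enough that $W_0\ge10N^7V$. Define

$$\Lambda=\{b_i\cdot v+2NV:\ i\le N-\rho\}.$$

This set has at most $\min(h,N)$ members, all in $[NV,3NV]$.

Begin with elements $1,\dots,N$ of weights $Y_j=v_j+2V\in[V,3V]$. Write $Y^0$ and $X^0$ for the restrictions of $Y$ and $X$ to these elements. The map $X^0\mapsto X^0-2X_1\mathbf 1$ is an integral involution taking $Y^0$ to $v$. So the entries of $Y^0$ have greatest common divisor $1$, and the solutions of

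$$r_i\cdot(X^0-2X_1\mathbf 1)=0\qquad(1\le i<N)\tag{8}$$

are exactly the multiples of $Y^0$. The coefficient vectors $\tilde r_i$ of (8) are integral, span the orthogonal complement of $Y^0$, and satisfy $\|\tilde r_i\|_\infty\le3N^5$.

Let $z\in\{W-1,W\}$, and choose an integer vector $\alpha$ with $\alpha\cdot Y^0=z$. Put $\kappa=z/(\mathbf 1\cdot Y^0)\ge3N^6$. The vector $\alpha-\kappa\mathbf 1$ is a real combination of the $\tilde r_i$. Subtracting an integer combination of the $\tilde r_i$ from $\alpha$, we may assume that all the coefficients lie in $[0,1)$. Then $\|\alpha-\kappa\mathbf 1\|_\infty\le3N^6$, so

$$\alpha\cdot Y^0=z,\qquad0\le\alpha_j\le W/V.\tag{9}$$

A *step* takes a nonempty set $S$ of existing elements, adds an element $j$ of weight $Y(S)$, and records the equation $X_j=X(S)$.

Let $\alpha\ge0$ be any nonzero integer vector. In $O(\log(2\|\alpha\|_\infty))$ steps we can create an element whose $X$-value is forced by the recorded equations to be $\alpha\cdot X^0$. One step suffices if $\alpha$ is a 0/1 vector. Otherwise, create the element for $\lfloor\alpha/2\rfloor$, copy it, and sum the two copies with the elements $j$ for which $\alpha_j$ is odd. No weight created exceeds $\alpha\cdot Y^0$.

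Apply this construction to three collections of vectors.

1. The vectors $2^l\mathbf e_1$ for $1\le l\le1+\log_2N$. Subsets of the resulting elements give all the forms $2iX_1$ with $0\le i\le N$.
2. The positive and negative parts of each $\tilde r_i$ with $i>N-\rho$. Both parts are nonzero, and they give the same weight, at most $9N^6V$. Record also that the two resulting elements have equal $X$-values.
3. The two vectors in (9).

This takes $O(\log^2N+\log(W/V))=O(w)$ steps and equations. Each recorded equation has the form $X(S)=X(T)$ with $Y(S)=Y(T)\le W$. For each one with $Y(S)<W$, add a *filler* element of weight $W-Y(S)$. This completes $E$, and (a) holds if $C$ is large enough.

For $a\in\{0,1\}^N$, let $S(a)$ be the support of $a$ together with the elements from collection 1 that give $2(N-\mathbf 1\cdot a)X_1$. Whenever $X$ satisfies the recorded equations,

$$X(S(a))=a\cdot(X^0-2X_1\mathbf 1)+2NX_1.\tag{10}$$

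In particular $Y(S(a))=a\cdot v+2NV$. With collection 3, this proves (b).

Let $X$ be as in (c). Adding the filler, where there is one, to both sides shows that each recorded equation holds. This gives (8) for $i>N-\rho$. For $i\le N-\rho$, write $r_i=a_i-b_i$ with $a_i\in\{0,1\}^N$. Then $Y(S(a_i))=Y(S(b_i))\in\Lambda$, and (10) gives (8) for these $i$ as well.

Thus $X=\theta Y$, for some $\theta$, on all elements other than fillers. A filler together with its set $S$ has weight $W$. Comparing this set with the element of weight $W$ shows that $X=\theta Y$ on the fillers too.

If $h=1$, the set $\Lambda$ has a single member $\lambda$. One more filler, of weight $W-\lambda$, allows us to drop it. ∎

We first apply the lemma with $s=2$, the least value allowed by [1]. The result shows that the bound on $|J|$ in Proposition 2 is nearly attained for every $q$.

**Theorem 8:**
There is an absolute constant $C'$ such that, for every $q\ge2$, some rigid vector has denominator $q$, $s=2$ and $|J|\le m(q)+C'\log^2m(q)$. In particular, $q$ is the denominator of an extreme point of $P_{n,k}$ whenever $k\ge2$ and $n-k\ge m(q)+C'\log^2m(q)$.

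**Proof:**
The example after Proposition 2 covers bounded $q$, so let $q$ be large. Let $N$ be the largest integer with $M(N)e^{2C\log^2N}\le q$. Then $N<m(q)$, and (3) gives $\log(q/M(N))\le3C\log^2N$.

Put $L=\lceil7C^2\log^2N\rceil$ and $W=\lceil q/L\rceil$. Then $W\ge W_0$, and we apply Lemma 7 with $h=1$ and $\Lambda=\emptyset$. It gives

$$Y(E)\le3C^2\log^2N\cdot\frac{2q}L<q.$$

Write $q$ as a sum of $L$ terms equal to $W$ or $W-1$, at least one of them $W$. Adjoin a set $T$ of $L$ elements with these weights, and one last element of weight $q-Y(E)$. Let $J$ be the enlarged set, and put $y=Y/q$.

All coordinates lie in $(0,1)$, and their sum is $2$. The denominator is $q$, because both $W/q$ and $(W-1)/q$ occur. Also $|J|\le N+O(\log^2N)$.

To check rigidity, let $X$ have sum zero on $J$ and on every unit set. The set $T$ is a unit set. So is $(T\setminus\{j\})\cup S$ whenever $j\in T$, $S\subseteq E$ and $Y(S)=Y_j$. Hence $X(S)=X_j$ for all such $j$ and $S$.

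Lemma 7(c) gives $X=\theta Y$ on $E$, and then (b) gives the same on $T$. Now $0=X(T)=\theta q$, so $\theta=0$. The last coordinate vanishes because $X(J)=0$. ∎

We now prove the second half of the main result. Coordinates close to $1$ take over the role of $T$, and the equation $\sum y_j=k$ fixes the scale.

**Theorem 9:**
For every $\varepsilon>0$ there is $u_0$ such that the following holds. If $k\ge2$ and $u=n-k\ge u_0$, then every positive integer $q$ with

$$\log q\le\Phi(k,u)-\varepsilon u\tag{11}$$

is the denominator of an extreme point of $P_{n,k}$.

**Proof:**
All estimates are for $u\to\infty$, uniformly in $k$ and $q$. Put $u'=u-\lceil\sqrt u\rceil$.

Case 1: $q\le M(u')$. Integer points give $q=1$. Otherwise $m(q)\le u'$, and Theorem 8 applies.

Case 2: $q>M(u')$. Keep $u$ fixed. Since ones can be appended to $y$, we may assume that $k\ge2$ is the least integer satisfying (11).

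If $k\le\sqrt u$, then Lemma 3(b) and (4) give $\Phi(k,u)\le\log M(u')+o(u)$. This is incompatible with (11) and $q>M(u')$. So $k>\sqrt u$. By minimality, $\log q>\Phi(k-1,u)-\varepsilon u$, and hence $q/k\ge e^u$.

Put $L=\lceil k/\log u\rceil$ and $h=k-L$. By Lemma 3,

$$\Psi(h,u')\ge\min(h/k,\,u'/u)\,\Psi(k,u)=\Psi(k,u)-o(u).$$

Lemma 5 and (11) now yield

$$e^u\le q/L\le\Delta(h,u').$$

Let $N$ be the largest integer with $\Delta(h,N)e^{2C\log^2N}\le q/L$. Then $N<u'$. Moreover $N\to\infty$, since $\Delta(h,N+1)\le(N+1)!$. By (3), $q/L\le\Delta(h,N)e^{3C\log^2N}$.

Take $\Lambda$ from Lemma 7, and let $\sigma$ be its sum. Then $\sigma<W_0\le q/(2L)$. The integer $W=\lceil(q-\sigma)/L\rceil$ therefore lies in $[W_0,2q/L]$. Take $E$ and $Y$ for this $W$. Since $w=O(\log^2u)$ and $L\ge\sqrt u/\log u$,

$$|E|+1\le u,\qquad Y(E)\le2Cwq/L<q.$$

Write $q-\sigma$ as a sum of $L$ terms equal to $W$ or $W-1$, at least one of them $W$. Let $\lambda_1,\dots,\lambda_\ell$ list these $L$ terms, the members of $\Lambda$, and the number $Y(E)$. Each $\lambda_i$ lies in $(0,q)$ and is the weight of a subset of $E$. Furthermore,

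$$\ell\le L+h+1=k+1,\qquad\sum_i\lambda_i=q+Y(E).$$

For each $i$, adjoin an element $j_i$ of weight $q-\lambda_i$. Let $J$ be the enlarged set, and put $y=Y/q$. This vector lies in $(0,1)^J$ and has denominator $q$, since $W/q$ and $(W-1)/q$ occur. Its parameters are

$$s=\ell-1\le k,\qquad t=|E|+1\le u.$$

It remains to check rigidity. Let $X$ have sum zero on $J$ and on every unit set. If $S\subseteq E$ has weight $\lambda_i$, then $S\cup\{j_i\}$ is a unit set, so $X(S)=-X_{j_i}$. Lemma 7(c) gives $X=\theta Y$ on $E$, and hence $X_{j_i}=-\theta\lambda_i$. Therefore

$$0=X(J)=\theta\Big(Y(E)-\sum_i\lambda_i\Big)=-\theta q,$$

and $X=0$. Lemma 1 completes the proof. ∎

By Lemma 1, the extreme points in Theorems 8 and 9 can be taken on the face defined by $x_{ii}=y_i$ for all $i$. The results therefore also hold for the formulation in which every median serves itself.

**Corollary 10:**
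Let $u=n-k\to\infty$. Uniformly in $k\ge2$, the largest denominator of an extreme point of $P_{n,k}$, and the least positive integer that is not such a denominator, are both

$$k\,\Big(\frac u4\Big)^{u/2}\exp\Big(\frac n2\hat H\Big(\frac kn\Big)+o(u)\Big).$$

Up to a factor $e^{o(u)}$, this equals

* $(u/4)^{u/2}$ when $k=o(n)$;
* $(u/4)^{u/2}\binom nk^{1/2}$ when $n/k$ is an even integer;
* $k\,u^{u/2}$ when $k\ge n/2$.

**Proof:**
The function $\Phi$ is nondecreasing in both arguments on $[2,\infty)^2$. Theorem 4 therefore bounds every denominator by $\exp(\Phi(k,u)+O(\sqrt u))$. Theorem 9 supplies all integers up to $\exp(\Phi(k,u)-o(u))$. The special cases follow from the definition of $\hat H$ and Stirling's formula. ∎
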